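# Sharp Convergence Thresholds for Newton–Galerkin Methods under an Affine Conjugate Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deuflhard and Weiser proved local convergence of undamped Newton–Galerkin methods for strictly convex minimization. They assume a three–point Lipschitz condition with constant $\omega$, a first correction of energy norm below $2/\omega$, and a bound on the relative inner error $\delta_k$ at every step. We weaken the Lipschitz condition to a one–sided scalar inequality along lines and determine when the control of $\delta_k$ can be dropped. The setting is a Hilbert space with a closed initial level set.

Suppose that $\omega^2(f(x^0)-f(x^*))<(7\sqrt7-10)/3$, or that the exact Newton correction at $x^0$ has energy norm below $1.8545\ldots/\omega$, or that the computed corrections stay uniformly below $3/\omega$. Then a nonterminating iteration converges *if and only if* $\sum_k(1+\delta_k^2)^{-1}=\infty$. Over the class of all Galerkin inner iterations, each of the three constants is *optimal*, since periodic iterations occur beyond it. In the domain of the original theorem, only the first step needs accuracy matching.

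We also treat quasilinear Dirichlet problems, for which no finite $\omega$ exists. For the integrand $(1+|\nabla u|^2)^p$ with $3/4<p\le1$, the same series condition gives convergence from every Lipschitz initial guess. For $1/2<p<3/4$ and for $p>1$ there are periodic iterations with energy arbitrarily close to the minimum.

## 1 Introduction

Newton multilevel methods for nonlinear elliptic problems replace each Newton correction by a Galerkin approximation, computed by finite elements (FEM) or by preconditioned conjugate gradients (PCG). Their *affine conjugate* theory goes back to Deuflhard and Weiser [5]; see also the monograph [4]. Theorem 3.1 of [5] guarantees that the undamped iterates remain in the initial level set and converge, provided that a Kantorovich quantity satisfies $h_0<2$ and that every inner iteration meets a relative tolerance $\delta_k<1$ depending on $h_k$. This tolerance tends to zero as $h_k\to2$. We ask how much of this *accuracy matching* is necessary, and what the best constants are.

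Later work has taken two directions. The first uses *damping*. It includes the global theory [6] and the methods of Hanzely et al. [9] and Hanzely [8] for semi–strongly self–concordant functions, the latter with corrections in random subspaces. The second sharpens *one–step estimates*. For the self–concordant functions of Nesterov and Nemirovskii [14], Hildebrand [12] characterized the worst case of a step in the exact Newton direction, and de Klerk, Glineur and Taylor [2] treated inexact directions with a prescribed tolerance. For strongly self–concordant functions, Tsipinakis and Parpas [17] obtained quadratic convergence of the exact method for $h_0\le1.31$ in our notation. The class considered here contains the class of [5] as well as the strongly and semi–strongly self–concordant functions, with the same constant. We know of no earlier determination of optimal convergence thresholds for undamped Newton–Galerkin methods in these classes.

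In Section 2 we introduce a scalar Lipschitz condition and derive two–sided bounds between the error in the functional and the Newton correction. Section 3.1 contains the main theorem, which replaces the tolerances of [5] by a necessary and sufficient condition. In Section 3.2 its thresholds are shown to be optimal. The reason is that short Galerkin steps can travel along a level surface at arbitrarily small cost, so that a single ascending step can be closed to a cycle. Section 3.3 compares the result with [5] and draws the consequences for accuracy matching. In Section 4 the same mechanism is applied to quasilinear problems, including the test functional of [5], which satisfies none of these Lipschitz conditions in function space unless it is quadratic.

## 2 Affine conjugate estimates along lines

Let $H$ be a real Hilbert space, $D\subset H$ open and convex, and $f\in C^2(D)$ with gradient $F$. We assume that $F'(x)$ is coercive for each $x\in D$, not necessarily uniformly in $x$. The local energy norm and its dual are
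$$\|v\|_x=\|F'(x)^{1/2}v\|,\qquad \|r\|_x^*=\|F'(x)^{-1/2}r\| .$$
The Lipschitz condition of [5, Theorem 3.1] reads
$$\|(F'(y)-F'(x))v\|_z^*\le\omega\,\|y-x\|_x\|v\|_x\qquad\text{for collinear }x,y,z\in D,\ v\in H. \tag{2.1}$$
We only require that, for some $0<\omega<\infty$,
$$\langle v,(F'(x+v)-F'(x))v\rangle\le\omega\|v\|_x^3\qquad\text{for }x,\ x+v\in D. \tag{2.2}$$
This follows from (2.1) with $z=x$ and $v=y-x$. It concerns only the restrictions of $f$ to lines, and is therefore invariant under transformations $x=By$.

Two comparison functions will be needed. For $t\ge0$ let $U(t)\ge1$ solve $U^3-U=t$, and define
$$\Psi''(t)=U(t)^{-2},\qquad\Psi(0)=\Psi'(0)=0 .$$
Then $\Psi'=3U+1/U-4$, so $\Psi$ grows superlinearly. For $\lambda\ge0$ put
$$\underline E(\lambda):=\max_{t\ge0}\Big(\lambda t-\frac{t^2}2-\frac{t^3}6\Big)=\frac{(1+2\lambda)^{3/2}-1-3\lambda}{3},$$
$$\overline E(\lambda):=\max_{t\ge0}\big(\lambda t-\Psi(t)\big)=\frac34U^4-2U^2+\ln U+\frac54 .$$
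In the last expression $U\ge1$ is determined by $3U+1/U-4=\lambda$; the formula follows by integrating $t\,d\Psi'=(U^3-U)(3-U^{-2})\,dU$. Both functions increase strictly from $0$ to $\infty$, and
$$\underline E(\lambda)\ge\frac{\lambda^2}{2(1+\lambda/3)},\qquad \overline E(\lambda)\le\frac{\lambda^2}2\Big(1+\frac\lambda4\Big)^2. \tag{2.3}$$
For the first bound insert $t=\lambda/(1+\lambda/3)$. For the second, note that $\lambda\ge2(U-1)$ and integrate $\overline E''=U^2\le(1+\lambda/2)^2$ twice.

**Theorem 2.1** *In the above setting assume (2.2), and let the level set $\mathcal L_0=\{x\in D\mid f(x)\le f(x^0)\}$ be closed in $H$.*

*I. The functional $f$ has a unique minimum point $x^*$. For $x\in\mathcal L_0$, the quantities*
$$E(x):=\omega^2\big(f(x)-f(x^*)\big),\qquad\lambda(x):=\omega\|F(x)\|_x^*$$
*satisfy*
$$\underline E(\lambda(x))\le E(x)\le\overline E(\lambda(x)),\qquad \Psi\big(\omega\|x-x^*\|_{x^*}\big)\le E(x). \tag{2.4}$$

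*II. If $x,\ x+v\in D$ and $h:=\omega\|v\|_x<2$, then*
$$(1-h/2)^2F'(x)\le F'(x+v)\le(1-h/2)^{-2}F'(x). \tag{2.5}$$

**Proof.** Replacing $f$ by $\omega^2f$, we may take $\omega=1$.

I. Let $\|n\|_x=1$ and $\varphi(t)=f(x+tn)-f(x)$ for $t\ge0$, $x+tn\in D$. Condition (2.2) at $x$ gives $\varphi''(t)\le1+t$. At the base point $x+tn$, with $v=-tn$, it gives
$$1\le\varphi''(t)\big(1+t\varphi''(t)^{1/2}\big).$$
For $u=\varphi''(t)^{-1/2}$ this means $u^3-u\le t$, so that $\varphi''(t)\ge U(t)^{-2}$. Integration yields
$$t\varphi'(0)+\Psi(t)\le\varphi(t)\le P(t):=t\varphi'(0)+\frac{t^2}2+\frac{t^3}6 . \tag{2.6}$$

By the left inequality at $x=x^0$, the set $\mathcal L_0$ is bounded. The nonempty level sets contained in it are closed and convex, hence weakly compact, and so they have a common point $x^*$. Strict convexity makes this minimum point unique. Since $\varphi'(0)\ge-\lambda(x)$, the same inequality on the segment from $x$ to $x^*$ gives $E(x)\le\overline E(\lambda(x))$. Applied from $x^*$ to $x$, it gives the last bound in (2.4).

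Next we show that
$$x\in\mathcal L_0,\quad T\ge0,\quad P(T)\le0\qquad\Longrightarrow\qquad x+Tn\in\mathcal L_0 . \tag{2.7}$$
By convexity $P\le0$ on $[0,T]$. By (2.6), the relatively open set $\{t\in[0,T]\mid x+tn\in D\}$ then coincides with the closed set $\{t\in[0,T]\mid x+tn\in\mathcal L_0\}$. It contains $0$, so it is the whole interval.

Now let $n$ be the Newton direction at $x\ne x^*$, so that $\varphi'(0)=-\lambda(x)$, and let $T$ minimize $P$ on $[0,\infty)$. Then (2.7) and (2.6) give $E(x)\ge-P(T)=\underline E(\lambda(x))$.

II. We adapt the classical argument for self–concordant functions [14] to $C^2$ regularity. By a theorem of Banach [1], a symmetric trilinear form on a Euclidean space with $|T(u,u,u)|\le\|u\|^3$ for all $u$ satisfies $|T(u,v,w)|\le\|u\|\|v\|\|w\|$.

Let $v,w\ne0$ and restrict $f$ to $x+\operatorname{span}\{v,w\}$. Fix $z=x+tv$ with $t\in[0,1]$, and $\eta>0$. Condition (2.2), used in both directions, and the continuity of $F'$ give
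$$|\langle u,(F'(y+u)-F'(y))u\rangle|\le(1+\eta)\|u\|_z^3$$
for $y$ and $y+u$ in a small ball around $z$. On a smaller ball this inequality is inherited by the mollifications $\tilde f$ of $f$. Hence $|\tilde f'''[u,u,u]|\le(1+\eta)\|u\|_z^3$, and Banach's theorem gives $|\tilde f'''[v,w,w]|\le(1+\eta)\|v\|_z\|w\|_z^2$.

Integrate in the direction $v$, remove the mollification, and let $\eta\to0$. It follows that $b(t)=\|w\|^2_{x+tv}$ is locally Lipschitz and
$$|b'(t)|\le\|v\|_{x+tv}\,b(t)\quad\text{almost everywhere}.$$
For $w=v$ this says $|(b^{-1/2})'|\le1/2$, so that $\|v\|_{x+tv}\le h/(1-th/2)$. For general $w$ we then obtain $|\ln(b(1)/b(0))|\le-2\ln(1-h/2)$, which is (2.5). ∎

## 3 Undamped Newton–Galerkin methods

Let $\Delta x^k=-F'(x^k)^{-1}F(x^k)$ denote the exact Newton correction. A *Newton–Galerkin iteration* is any sequence with
$$x^{k+1}=x^k+\delta x^k,\qquad\langle\delta x^k,F'(x^k)(\delta x^k-\Delta x^k)\rangle=0,\qquad\delta x^k\ne0 . \tag{3.1}$$
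This is the class studied in [5]. It covers FEM with arbitrary conforming trial spaces, and PCG started at zero with any preconditioner and any number of steps. An iteration that reaches $x^*$ stops, and we only discuss those that do not.

With
$$\Gamma(a,b):=\langle F(a),b-a\rangle+\|b-a\|_a^2 ,$$
the orthogonality in (3.1) reads $\Gamma(x^k,x^{k+1})=0$. Accordingly we call $a\to b$ a *Galerkin step* if $b\ne a$ and $\Gamma(a,b)=0$. It is precisely a scalar Newton step on the line through $a$ and $b$, which explains why (2.2) is the appropriate hypothesis.

We write $E_k=E(x^k)$, $\lambda_k=\lambda(x^k)=\omega\|\Delta x^k\|_{x^k}$, and
$$h_k=\omega\|\delta x^k\|_{x^k},\qquad\delta_k=\frac{\|\delta x^k-\Delta x^k\|_{x^k}}{\|\delta x^k\|_{x^k}},\qquad\text{so that}\quad\lambda_k^2=(1+\delta_k^2)h_k^2 . \tag{3.2}$$
Here $\delta_k$ is the actual inner error, which may have any value in $[0,\infty)$.

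### 3.1 Convergence results

The relevant constants are
$$E^*:=\underline E(3)=\frac{7\sqrt7-10}{3}=2.8400\ldots,\qquad\lambda^*:=\overline E^{\,-1}(E^*)=1.8545\ldots$$

**Theorem 3.1** *Under the assumptions of Theorem 2.1, consider a Newton–Galerkin iteration (3.1) for which one of the following conditions holds:*

- *(a) there is $\bar h<3$ such that $h_k\le\bar h$ at every well–defined iterate;*
- *(b) $E_0<E^*$;*
- *(c) $\lambda_0<\lambda^*$;*
- *(d) $\lambda_0\le2$ and $h_0\ge1.6$.*

*I. All iterates are well defined and remain in $\mathcal L_0$. Moreover $\sup_kh_k<3$, $\lambda_k\le\bar\lambda:=\underline E^{-1}(E_0)$, and*
$$E_{k+1}\le\Big(1-\frac{1-h_k/3}{(1+\lambda_k/4)^2}\cdot\frac1{1+\delta_k^2}\Big)E_k . \tag{3.3}$$
*In particular, the convergence is at least linear whenever the $\delta_k$ are bounded, however large the bound.*

*II. The iterates converge to $x^*$ if and only if*
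$$\sum_{k=0}^\infty\frac1{1+\delta_k^2}=\infty . \tag{3.4}$$

*III. Whenever $h_k<2$,*
$$\Big(1-\frac{h_k}2\Big)\Big(\delta_kh_k-\frac{h_k^2}{2-h_k}\Big)\le\lambda_{k+1}\le\Big(1-\frac{h_k}2\Big)^{-1}\Big(\delta_kh_k+\frac{h_k^2}{2-h_k}\Big). \tag{3.5}$$
*If (3.4) holds, then $h_k\to0$ and*
$$\frac{\lambda_{k+1}}{\lambda_k}=\frac{\delta_k}{\sqrt{1+\delta_k^2}}+O(h_k). \tag{3.6}$$
*In that case $\lambda_{k+1}=O(\lambda_k^2)$ holds if and only if $\delta_k=O(h_k)$.*

**Proof.** Again let $\omega=1$, and put $\Phi(h)=h^2/2-h^3/6$.

I. Suppose that $x^k\in\mathcal L_0$ and $h_k<3$. In the direction $n=\delta x^k/h_k$, the Galerkin condition gives $\varphi'(0)=-h_k$. Hence $P(h_k)=-\Phi(h_k)<0$, and (2.7) shows that $x^{k+1}\in\mathcal L_0$. From (2.6) we get
$$\Phi(h_k)\le E_k-E_{k+1}\le h_k^2 . \tag{3.7}$$
The left inequality is the descent estimate of [5, (3.11)].

Under (a), this argument applies at every step. Under (b) we have $\bar\lambda<3$. As long as $E_k\le E_0$, relations (3.2) and (2.4) give
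$$h_k\le\lambda_k\le\underline E^{-1}(E_k)\le\bar\lambda ,$$
so the induction proceeds whatever the inner iteration does. Condition (c) implies (b) by (2.4). Under (d), since $\Phi$ increases on $[0,2]$,
$$E_1\le\overline E(2)-\Phi(1.6)<3.414-0.597<E^* ,$$
where $\overline E(2)$ is evaluated with $U=1+\sqrt{2/3}$. The argument for (b) then applies from $k=1$ on.

In all cases $E_k$ decreases, $\lambda_k\le\bar\lambda$, and $\sup_kh_k<3$. Since
$$\Phi(h_k)=\frac{\lambda_k^2}2\cdot\frac{1-h_k/3}{1+\delta_k^2},$$
estimate (3.3) follows from (3.7), (2.4) and (2.3).

II. If (3.4) holds, then (3.3) forces $E_k\to0$, and the last bound in (2.4) gives $x^k\to x^*$. Conversely, the right inequality in (3.7), together with (2.3) and (2.4), gives
$$E_{k+1}\ge\Big(1-\frac{2(1+\bar\lambda/3)}{1+\delta_k^2}\Big)E_k .$$
If the series is finite, then from some index on these factors are positive and have a positive product. Since all $E_k$ are positive, so is their limit.

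III. We have
$$F(x^{k+1})=F'(x^k)(\delta x^k-\Delta x^k)+\int_0^1\big(F'(x^k+t\delta x^k)-F'(x^k)\big)\delta x^k\,dt .$$
In the norm $\|\cdot\|^*_{x^k}$, the first term has length $\delta_kh_k$. By (2.5), the second has length at most
$$h_k\int_0^1\big((1-th_k/2)^{-2}-1\big)\,dt=\frac{h_k^2}{2-h_k}.$$
Passing to the norm $\|\cdot\|^*_{x^{k+1}}$ by (2.5) proves (3.5).

Under (3.4), we have $\lambda_k\to0$ by (2.4). Both $h_k$ and $\delta_kh_k$ are at most $\lambda_k$, so (3.5) gives $\lambda_{k+1}=\delta_kh_k+O(h_k\lambda_k)$, which is (3.6). Quadratic convergence is therefore equivalent to $\delta_k/\sqrt{1+\delta_k^2}=O(\lambda_k)$. This relation forces $\delta_k\to0$ and $h_k/\lambda_k\to1$, so it is equivalent to $\delta_k=O(h_k)$. ∎

**Remark.** The number $(1+\delta_k^2)^{-1}$ is the squared cosine of the energy angle between $\delta x^k$ and $\Delta x^k$. Thus (3.4) is an affine conjugate form of Zoutendijk's condition for line search methods [15, Section 3.2], here without any line search. The last assertion of part III is the counterpart of the characterization by Dembo, Eisenstat and Steihaug [3].

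### 3.2 Optimality of the thresholds

A single step that increases $f$ does not in itself prevent convergence. The next lemma shows that, within the class (3.1), such a step can always be repeated. No Lipschitz condition is needed.

**Lemma 3.2** *Let $2\le\dim V<\infty$, and let $f\in C^2(V)$ have a positive definite Hessian everywhere and a minimum point $x^*$. If $f(x)>f(y)>f(x^*)$, then finitely many Galerkin steps lead from $x$ exactly to $y$. They can be chosen such that each decreases $f$ and is arbitrarily short in the local energy norm.*

**Proof.** Join the directions of $x-x^*$ and $y-x^*$ by a $C^1$ path $n(t)$, $0\le t\le1$, on the unit sphere. Define $\gamma(t)=x^*+r(t)n(t)$, with $r(t)>0$, by
$$f(\gamma(t))=(1-t)f(x)+tf(y).$$
Along each ray from $x^*$, the functional tends to infinity with positive derivative. So $\gamma$ is well defined, and it is $C^1$ by the implicit function theorem. Its image $K$ is compact and does not contain $x^*$.

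Choose $0<\varepsilon<\min_{a\in K}\|F(a)\|_a^*$ so small that
$$\tfrac34F'(a)\le F'(b)\le\tfrac54F'(a)\qquad\text{for }a\in K,\quad b\in B_a:=\{b\mid\|b-a\|_a\le\varepsilon\}. \tag{3.8}$$
In the norm $\|\cdot\|_a$, the zero set of $\Gamma(a,\cdot)$ is the sphere whose diameter joins $a$ to $a-F'(a)^{-1}F(a)$. Its intersection $C_a$ with $B_a$ is a spherical cap. Since $\dim V\ge2$, this cap is connected and contains, besides $a$, a point $b_0$ with $\|b_0-a\|_a=\varepsilon$. Adding $\Gamma(a,b_0)=0$ to $\Gamma(b_0,a)$, we find
$$\Gamma(b_0,a)=\|b_0-a\|_a^2+\|b_0-a\|_{b_0}^2-\langle F(b_0)-F(a),b_0-a\rangle\ge\big(1+\tfrac34-\tfrac54\big)\varepsilon^2=\tfrac12\varepsilon^2 .$$

Now consider consecutive points $a=\gamma(j/N)$ and $a'=\gamma((j+1)/N)$. For large $N$, uniformly in $j$, we have $a'\in B_a$ and $\Gamma(b_0,a')>0$, because $\Gamma$ is uniformly continuous on compact sets. By convexity we also have
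$$\Gamma(a,a')\le f(a')-f(a)+\|a'-a\|_a^2=-\frac{f(x)-f(y)}N+O(N^{-2})<0 .$$
Hence $\Gamma(\cdot,a')$ changes sign on $C_a$ and vanishes at some $b\in C_a$. As $\Gamma(a,a')\neq0$, the point $b$ differs from $a$ and $a'$. So $a\to b\to a'$ are two Galerkin steps, each of length below $3\varepsilon$.

By (3.8), any two Hessians in $B_a$ compare within the factor $5/3$. A Galerkin step of length $s$ within $B_a$ therefore changes $f$ by at most $(-1+5/6)s^2<0$. ∎

Consequently, if some Galerkin step $y\to y'$ has $f(y')>f(y)$, then there is a *periodic* Newton–Galerkin iteration through $y$. It can be entered from every $x$ with $f(x)>f(y)$. Along such an iteration $\delta_k$ takes only finitely many values, so that $\delta_k$ is bounded and (3.4) holds.

To cover the stronger hypothesis (2.1) as well, define for $0<c\le1$ and $t\ge0$
$$\Psi_c''(t)=\max\Big\{\frac1{1+ct},\,c^2\Big\},\qquad\Psi_c(0)=\Psi_c'(0)=0,\qquad\lambda^{**}:=\inf_{0<c\le1,\ t>0}\frac{E^*+\Psi_c(t)}t .$$

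**Theorem 3.3** *The thresholds in (a), (b) and (c) are optimal in the following sense. All examples have $D=H=\mathbb R^2$ and $\omega=1$.*

*I. For every $h>3$ there are a functional satisfying (2.1) and a periodic Newton–Galerkin iteration with $\sup_kh_k=h_0=h$ and $E_0=\underline E(h)$. Its first step is an exact Newton step and leaves $\mathcal L_0$.*

*II. For every $\ell>\lambda^*$ there are a functional satisfying (2.2) and an eventually periodic Newton–Galerkin iteration with $\lambda_0=\ell$.*

*III. Under (2.1), Theorem 3.1 holds with $\lambda^{**}$ in place of $\lambda^*$. For every $\ell>\lambda^{**}$ there is an example as in II that satisfies (2.1). Moreover $\lambda^*\le\lambda^{**}<1.92$.*

**Proof.** We use sums $f(s,t)=f_1(s)+f_2(t)$. If both terms satisfy (2.2), then so does $f$, since $\alpha^3+\beta^3\le(\alpha^2+\beta^2)^{3/2}$. The same holds for (2.1), since $F'(z)^{-1/2}(F'(y)-F'(x))F'(x)^{-1/2}$ is then diagonal with entries bounded by $\|y-x\|_x$.

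Throughout, let
$$f_1(s)=-hs+\tfrac12s^2+\tfrac16\max\{s,0\}^3,\qquad h>3 .$$
Its second derivative is at least $1$ and has Lipschitz constant $1$, so (2.1) holds. Its minimum is $-\underline E(h)$. The Newton step from $0$ leads to $h$, where $f_1(h)=h^2(h-3)/6>f_1(0)$.

I. Take $f_2(t)=t^2/2$ and $x^0=(0,0)$. Perform the exact Newton step, and return to $x^0$ by the short steps of Lemma 3.2.

II. Extend $\Psi$ by $t^2/2$ for $t<0$, and take $f_2(t)=\Psi(t)-\ell t$. With $a=\Psi''$, condition (2.2) reads
$$a(s)\le a(t)+|s-t|\,a(t)^{3/2}.$$
This is clear for $s\ge t$, since $a$ is nonincreasing, and for $t\le0$, where $a(t)=1$.

Let $t>0$. Equality holds at $s=t$ and, by the definition of $U$, at $s=0$. On $[0,\infty)$ the function $a$ is convex, because $a'=-2U^{-3}/(3U^2-1)$ increases. So the inequality holds for $0\le s\le t$. It extends to $s<0$ because $a(s)=a(0)$ there.

Let $(s^*,t^*)$ be the minimum point of $f$. At $x^0=(s^*,0)$ we have $\lambda_0=\ell$ and $E_0=\overline E(\ell)>E^*$. Choose $h>3$ with $\underline E(h)<E_0$. Then $y=(0,t^*)$ satisfies $f(y)<f(x^0)$, and the exact Newton step from $y$ increases $f$. Lemma 3.2 gives the assertion.

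III. Assume (2.1) with $\omega=1$. Consider $\varphi$ on the segment from $x^0$ to $x^*=x^0+Tn$, and let $c^2=\min_{[0,T]}\varphi''\le1$. Apply (2.1) with $x=x^0+tn$, $y=x^0$, $v=n$, and with $z$ a point where this minimum is attained. Testing with $n$ gives $1-\varphi''(t)\le ct\,\varphi''(t)$. Thus $\varphi''\ge\Psi_c''$ on $[0,T]$, and
$$E_0\le\lambda_0T-\Psi_c(T).$$
If $\lambda_0<\lambda^{**}$, the right hand side is below $E^*$, so (b) holds.

If $\ell>\lambda^{**}$, then $\max_t(\ell t-\Psi_c(t))>E^*$ for some $c$. Repeat the construction of II with $\Psi_c$ in place of $\Psi$. For $a=\Psi_c''$ we have $c^2\le a\le1$, and $1/a$ has Lipschitz constant $c$. Hence
$$|a(s)-a(t)|\le c\,a(t)|s-t|\le a(z)^{1/2}a(t)|s-t|\qquad\text{for all }s,t,z,$$
which is (2.1). In view of Theorem 3.1, these examples also show that $\lambda^*\le\lambda^{**}$.

Finally take $c=2/3$ and $\ell=1.92$. The two branches of $\Psi_c''$ meet at $t=15/8$, where $\Psi_c'$ equals $\ell_c=3\ln(3/2)$. Therefore
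$$\max_t\big(\ell t-\Psi_c(t)\big)=\tfrac32\big(\tfrac{15}8-\ell_c\big)+\tfrac{15}8(\ell-\ell_c)+\tfrac98(\ell-\ell_c)^2=2.864\ldots>E^*,$$
so that $\lambda^{**}<1.92$. ∎

**Remark.** The extended function $\Psi$ satisfies (2.2), but violates (2.1) for every finite $\omega$, since $\inf\Psi''=0$. So (2.2) is strictly weaker than (2.1). Note also that the cycles above use bounded but possibly large $\delta_k$. For highly accurate inner iterations, part I still shows that (a) and (b) cannot be relaxed if the iterates are to remain in $\mathcal L_0$.

### 3.3 Consequences for accuracy matching

**One matched step suffices.** Both the linear and the quadratic mode of [5, Theorem 3.1] require $h_0<2$ and imply
$$\delta_0\le\frac{2-h_0}{h_0+\sqrt{4+h_0^2}} .$$
It follows that $\lambda_0\le h_0+\delta_0h_0\le1+h_0/2<2$. If $h_0<1.6$, then $\lambda_0<1.8$ and (c) holds. Otherwise (d) holds.

Hence the convergence statement of [5] remains true under (2.2), with all tolerances for $k\ge1$ replaced by (3.4). Even $\delta_k=\sqrt k$ is admissible. By Theorem 3.3 III, some control of the first step is necessary on the domain $\lambda_0<2$, even under (2.1).

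The quadratic mode of [5] enforces $\delta_k\le\rho h_k/2$. In that case (3.5) gives $\limsup_k h_{k+1}/h_k^2\le(1+\rho)/2$, which is the constant of [5]. The stepwise bounds on $h_{k+1}/h_k$ in [5] use (2.1), and we do not claim them under (2.2).

**Control by length.** For $h_0<3$, condition (a) is guaranteed by the test
$$\|\delta x^k\|_{x^k}\le\|\delta x^0\|_{x^0},$$
which involves neither $\omega$ nor an error estimator. It resembles Steihaug's truncation of PCG [16].

If $\dim H\ge2$, the test can always be met within the class (3.1). Given a Galerkin correction $v$ at $x$, choose $w\neq0$ with $\langle F(x),w\rangle=0$. Then
$$v_s=\frac{\|v\|_x^2}{\|v+sw\|_x^2}\,(v+sw),\qquad s\ge0,$$
is again a Galerkin correction, and its length takes every value in $(0,\|v\|_x]$. By (3.7), a shortening to $h_k=h_0$ can occur at most $E_0/\Phi(h_0)$ times, so it affects neither (3.4) nor the asymptotic rate. With this control, the admissible range grows from $h_0<2$ to the optimal range $h_0<3$.

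**The exact Newton method.** Let $\delta_k\equiv0$. Under (2.2), Theorem 3.1 gives convergence, eventually quadratic, whenever $h_0\le2$ or $E_0<E^*$.

Under (2.1) we also have $h_1\le h_0^2/2$ by [5, (2.5)], and the range extends to $h_0\le2.15$. Indeed, let $2<h_0\le2.15$. If $h_1\le2$, we restart the argument at $x^1$. Otherwise $2<h_1<2.312$, and since $\Phi$ decreases on $[2,3]$,
$$E_2\le\overline E(2.15)-\Phi(2.15)-\Phi(2.312)<4.08-0.65-0.61<E^* .$$
So under (2.1), the best bound on $h_0$ alone that makes the exact iterates converge within $\mathcal L_0$ lies between $2.15$ and $3$. We have not determined it.

## 4 Quasilinear elliptic problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $g\in L^\infty(\Omega)$, and
$$f(u)=\int_\Omega W(\nabla u)-gu\,dx .$$
We assume that $W\in C^2(\mathbb R^d)$ and that, for some $1<q<\infty$ and $0<c_1\le c_2$,
$$c_1(1+|\xi|)^{q-2}|\eta|^2\le W''(\xi)[\eta,\eta]\le c_2(1+|\xi|)^{q-2}|\eta|^2 . \tag{4.1}$$
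Then $f$ is continuous, coercive and strictly convex on $W_0^{1,q}(\Omega)$, with a unique minimum point $u^*$.

The iterates are taken from the dense subspace $X$ of Lipschitz functions vanishing on $\partial\Omega$, which contains the usual conforming finite element spaces. For $u\in X$, the energy norm given by $\|v\|_u^2=\int_\Omega W''(\nabla u)[\nabla v,\nabla v]\,dx$ is equivalent to the norm of $H_0^1(\Omega)$. So the exact correction $\Delta u\in H_0^1(\Omega)$ exists, and (3.1) and $\delta_k$ keep their meaning.

As shown after the next proof, (2.2) fails on $X$ unless $W$ is quadratic. Its role is taken by the number
$$\kappa:=\sup_{\xi,\ \eta\ne0}\frac{W(\xi+\eta)-W(\xi)-W'(\xi)\eta}{W''(\xi)[\eta,\eta]} .$$
This is a pointwise version of the relative smoothness constants used for damped Newton methods in [13, 7]. The descent estimate in part I below is of the kind known from those papers and from [10]. Part II shows that its threshold cannot be passed, however small the initial energy error is.

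**Theorem 4.1** *Assume (4.1).*

*I. If $\kappa<1$, then every Newton–Galerkin iteration in $X$ that satisfies (3.4) converges to $u^*$ in $W_0^{1,q}(\Omega)$, from any $u^0\in X$. If in addition $q=2$ or $u^*\in X$, then*
$$f(u^{k+1})-f(u^*)\le\Big(1-\frac{(1-\kappa)\mu}{1+\delta_k^2}\Big)\big(f(u^k)-f(u^*)\big), \tag{4.2}$$
*where $\mu=\frac{c_1}{2c_2}(1+\|\nabla u^*\|_\infty)^{q-2}$, the last factor being omitted for $q=2$.*

*II. If $1<\kappa\le\infty$, then for every $\varepsilon>0$ there is a periodic Newton–Galerkin iteration in $X$ with $f(u^k)<f(u^*)+\varepsilon$ for all $k$.*

**Proof.** Put
$$R(\xi,\eta)=W(\xi+\eta)-W(\xi)-W'(\xi)\eta-W''(\xi)[\eta,\eta].$$
For a Galerkin step $u\to u+v$ we have $\langle F(u),v\rangle=-\|v\|_u^2$, and therefore
$$f(u+v)-f(u)=\int_\Omega R(\nabla u,\nabla v)\,dx . \tag{4.3}$$

I. Taking $\xi=0$ and $|\eta|\to\infty$ shows that $\kappa<\infty$ forces $q\le2$. By (4.3),
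$$f(u^k)-f(u^{k+1})\ge(1-\kappa)\|\delta u^k\|_{u^k}^2=\frac{1-\kappa}{1+\delta_k^2}\,\|\Delta u^k\|_{u^k}^2 . \tag{4.4}$$
So the iterates are bounded in $W_0^{1,q}$, and (3.4) implies $\liminf_k\|\Delta u^k\|_{u^k}=0$.

For fixed $w\in X$, convexity gives
$$f(u^k)-f(w)\le\|\Delta u^k\|_{u^k}\|u^k-w\|_{u^k}. \tag{4.5}$$
The last factor is bounded in $k$, since
$$\|u^k-w\|^2_{u^k}\le2c_2\int_\Omega(1+|\nabla u^k|)^q+|\nabla w|^2\,dx .$$
Hence $\lim_kf(u^k)\le f(w)$ for every $w\in X$, and by density $f(u^k)\to f(u^*)$.

With $e=u^k-u^*$ and $m=1+|\nabla u^k|+|\nabla u^*|$, Taylor's formula at $u^*$ and Hölder's inequality give
$$f(u^k)-f(u^*)\ge\frac{c_1}2\int_\Omega m^{q-2}|\nabla e|^2\,dx\ge\frac{c_1}2\|m\|_{L^q}^{q-2}\|\nabla e\|_{L^q}^2 .$$
This proves convergence in $W_0^{1,q}$.

If $q=2$ or $u^*\in X$, then $e\in H_0^1$, and the middle term above is at least $\mu\|e\|_{u^k}^2$. Inequality (4.5) also holds for $w=u^*$. Together they yield $\|\Delta u^k\|^2_{u^k}\ge\mu\,(f(u^k)-f(u^*))$, and (4.4) gives (4.2).

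II. We construct one ascending step at low energy and then apply Lemma 3.2. The step is a simple laminate, a standard device in the calculus of variations.

Choose $\xi,\eta$ with $R(\xi,\eta)>0$. Since $R(\xi,\zeta)=O(|\zeta|^2)$ as $\zeta\to0$, there is $\theta\in(0,1)$ with
$$\theta R(\xi,\eta)+(1-\theta)R\Big(\xi,-\frac\theta{1-\theta}\eta\Big)>0 .$$
Let $\sigma\ge0$ be the continuous $1$–periodic function with $\sigma(0)=0$, slope $1$ on $(0,\theta)$, and slope $-\theta/(1-\theta)$ on $(\theta,1)$. Put
$$\chi(x)=\min\big\{\sigma(N\eta\cdot x)/N,\ \max\{1-|x|,0\}\big\}.$$
Its gradient is bounded uniformly in $N$. It takes the values $\eta$ and $-\theta\eta/(1-\theta)$ on fractions of the unit ball that tend to $\theta$ and $1-\theta$. We can thus fix $N$ such that
$$R_0:=\int_{|x|<1}R(\xi,\nabla\chi)\,dx>0 .$$

Next choose $w\in X$ with $f(w)<f(u^*)+\varepsilon$, and $x_0\in\Omega$. Let $\zeta_s$ be a Lipschitz cutoff that equals $1$ on $B_s(x_0)$, vanishes outside $B_{2s}(x_0)$, and has $|\nabla\zeta_s|\le1/s$. The function
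$$u=w+\zeta_s\big(w(x_0)+\xi\cdot(x-x_0)-w\big)$$
has a gradient bounded uniformly in $s$. For small $s$ we therefore have $u\in X$ and $f(u)<f(u^*)+\varepsilon$, while $\nabla u=\xi$ on $B_s(x_0)$. Adding a small multiple of $\zeta_s$ if necessary, we may assume $u\ne u^*$. Then there is $z\in X$ with $\langle F(u),z\rangle=-1$.

For $r<s$ let $\chi_r(x)=r\chi((x-x_0)/r)$ and $v=\chi_r+\tau z$. The Galerkin condition becomes
$$\Gamma(u,u+v)=\alpha_r-(1+\beta_r)\tau+\|z\|_u^2\tau^2=0,\qquad\alpha_r,\beta_r=O(r^d).$$
For small $r$ it has a real root $\tau=O(r^d)$. With this root, the integrand in (4.3) equals $R(\xi,\nabla\chi_r)+O(|\tau|)$ on $B_r(x_0)$ and is $O(\tau^2)$ elsewhere. Thus
$$f(u+v)-f(u)=r^dR_0+O(r^{2d}),$$
and $f(u)<f(u+v)<f(u^*)+\varepsilon$ for small $r$.

Finally, let $V\subset X$ be a subspace of finite dimension at least two that contains $u$ and $v$. Since $\langle F(u),v\rangle<0$, the point $u$ does not minimize $f$ on $V$. Lemma 3.2 leads from $u+v$ back to $u$ by descending Galerkin steps, which closes the cycle. ∎

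**Remark.** If $W$ is not quadratic, then $(W''(\xi+\eta)-W''(\xi))[\eta,\eta]>0$ for some $\xi,\eta$. Carry out the construction of $u$ and $\chi_r$ with this expression in place of $R$. For $v=\chi_r$, the left hand side of (2.2) is then a positive multiple of $r^d$, whereas $\|v\|_u^3=O(r^{3d/2})$. So no finite $\omega$ exists on $X$.

**The test functional of [5].** The integrand $W(\xi)=(1+|\xi|^2)^p$ with $p>1/2$ satisfies (4.1) with $q=2p$. For $p>1$ we have $q>2$ and hence $\kappa=\infty$.

For $p\le1$, concavity of $t\mapsto(1+t)^p$ gives the majorization familiar from the Kačanov iteration (cf. [11]),
$$W(\xi+\eta)-W(\xi)-W'(\xi)\eta\le p(1+|\xi|^2)^{p-1}|\eta|^2 .$$
On the other hand,
$$W''(\xi)[\eta,\eta]\ge2p(2p-1)(1+|\xi|^2)^{p-1}|\eta|^2 .$$
The quotient of these bounds is approached for $\eta=-2\xi$ and $|\xi|\to\infty$. Therefore
$$\kappa=\frac1{4p-2}\qquad\text{for }\tfrac12<p\le1 .$$

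For $3/4<p\le1$, the undamped Newton–FEM thus converges from every initial guess in $X$, on any sequence of meshes for which (3.4) holds. For $1/2<p<3/4$ and for $p>1$, no energy neighborhood of the solution is a convergence domain for all Galerkin inner iterations with bounded $\delta_k$. The case $p=3/4$ is not decided by Theorem 4.1. The experiments in [5] use $p=2$ and $p=0.7$. Their success does not contradict part II, which is a worst case statement over initial guesses and inner iterations.

## Conclusion

Under the scalar affine conjugate condition (2.2), and with a closed level set, the bound $\omega^2(f(x^0)-f(x^*))<(7\sqrt7-10)/3$ is the optimal energy threshold for undamped Newton–Galerkin methods with arbitrary inner iterations. Below it, convergence is equivalent to the series condition (3.4), and any further accuracy only affects the speed. Above it, cycles may occur. For quasilinear Dirichlet problems satisfying (4.1), the corresponding threshold is infinite if $\kappa<1$ and zero if $\kappa>1$. The borderline case $\kappa=1$ and the best bound on $h_0$ for the exact Newton method remain open.
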